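\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\allowdisplaybreaks
\begin{document}
\title{Additive performance guarantees for partitioning a set with associated subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive guarantees for partitioning a set with associated subsets}
\institute{}
\maketitle

\begin{abstract}
Jobs, each needing a set of tools, are to be divided among $m$ machines so as to minimise the largest total weight of jobs and tools on a machine. For unit weights and one tool per job, an additive error of one is known to be achievable in polynomial time. This paper studies how far that result extends, assuming $\mathrm{P}\neq\mathrm{NP}$. For jobs of unit weight and any fixed bound $W$ on the width of an instance, a weighted form of pathwidth, the smallest achievable additive error is exactly $W$. For unit weights, at most $d$ tools per job ($d\ge2$ fixed), and job--tool graphs from a minor-closed class, there are four cases: the error is bounded, logarithmic, of square-root order, or linear in the optimum $f^*$. The lower bounds match up to a factor $\log\log f^*$ in the second case and a factor $(f^*)^{\varepsilon}$ in the last two.
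\end{abstract}

\section{Introduction}

Let $N$ and $M$ be disjoint finite non-empty sets, whose elements will be called \emph{jobs} and \emph{tools}. Every $i\in N\cup M$ has a positive integer weight $p_i$, every job $i$ needs a set $M(i)\subseteq M$, and every tool is needed by some job. Write $p(X)=\sum_{i\in X}p_i$ and $M(R)=\cup_{i\in R}M(i)$. Given $m<|N|$, the problem Minimum-Weight Partitioning of a Set with Associated Subsets (MWPSAS) asks for a partition of $N$ into non-empty parts $N^1,\ldots,N^m$ minimising
\[
 f=\max_{1\le e\le m}\bigl(p(N^e)+p(M(N^e))\bigr).
\]
The expression in brackets is the \emph{load} of $N^e$. The optimal value $f^*$ satisfies
\begin{equation}\label{average}
 f^*\ge\lceil p(N\cup M)/m\rceil .
\end{equation}
A \emph{guarantee} $g$ is said to be \emph{achievable} on a class of instances if some polynomial-time algorithm returns a partition with $f\le f^*+g(f^*)$ for each of them.

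Zinder, Lin and Berli\'nska \cite{ZLB} introduced MWPSAS as a model of software testing and manufacturing. They observed that it is the scheduling problem $P|bipartite,dup,c_{ij}=\infty|C_{\max}$ with duplication and infinite communication delay, whose \emph{precedence graph} joins each job $i$ to the tools in $M(i)$. Other precedence constraints reduce to this case if $N$ is the set of sinks and $M(i)$ is the set of all predecessors of $i$. For unit weights and $|M(i)|=1$, that is, for out-trees with two nodes on a path, they proved that the problem is strongly NP-hard and that the guarantee $1$ is achievable. This raises the question studied here: which other instances admit a constant guarantee, and what is the best constant?

The answer involves the following parameter. Given an ordering of a set of jobs, call a tool \emph{open} at job $i$ if it is needed by $i$, or by both an earlier and a later job. Let $O(i)$ be the set of these tools. The \emph{width} of an instance is the minimum of $\max_i p(O(i))$ over all orderings of $N$. It is the size of the smallest tool magazine with which one machine can process all jobs, loading each tool once. For unit weights it is the well-known minimum number of open stacks \cite{LY}. The instances with guarantee $1$ described above have width one.

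Related work mostly measures the error differently. For $|M(i)|=1$, MWPSAS is scheduling with setup classes, which has a multiplicative approximation scheme \cite{JKMR}. Packing versions with tree-structured sharing appear in \cite{SSS}. In the absence of tools, the additive error $\varepsilon\max_ip_i$ is achievable \cite{BRVW}. The closest lower bounds concern dividing a graph into equal parts by cutting few edges. That problem is APX-hard on trees of bounded degree, and hard to approximate within polynomial factors on general trees and on grids \cite{FF,F}. The argument for grids is adapted in Theorem~\ref{thm:poly} below. The argument for general trees does not transfer: it uses stars, and a star centred at a tool can be split at the cost of one duplicate.

Assuming $\mathrm{P}\neq\mathrm{NP}$, this paper establishes the following.
\begin{enumerate}
\item[(a)] For jobs of unit weight and width at most a fixed $W$, the best achievable constant guarantee is exactly $W$. The lower bound holds even if all weights are one, $|M(i)|\le2$, and the precedence graph is a forest.
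\item[(b)] For unit-time out-trees with at most $h$ nodes on a path ($h\ge 2$ fixed), it is exactly $h-1$. For jobs of unit weight, $|M(i)|=1$, and tools of weight at most a fixed $s$, it is exactly $s$.
\item[(c)] Let all weights be one, let $|M(i)|\le d$ for a fixed $d\ge2$, and let the precedence graph, viewed as undirected, range over a minor-closed class $\mathcal G$. Then, for every $\varepsilon>0$, the guarantees are as follows.
\end{enumerate}
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
$\mathcal G$ contains & achievable & not achievable\\
\hline
not all forests & $O(1)$ & \\
all forests, not all planar graphs & $O(\log f^*)$ & $o(\log f^*/\log\log f^*)$\\
all planar graphs, not all graphs & $O(\sqrt{f^*})$ & $O((f^*)^{1/2-\varepsilon})$\\
all graphs & $O(f^*)$ & $O((f^*)^{1-\varepsilon})$\\
\hline
\end{tabular}
\end{center}

\section{Computational complexity}

For a given partition, let $\mu(j)$ be the number of parts that need tool $j$. The sum of all loads is
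\begin{equation}\label{total}
 p(N\cup M)+\sum_{j\in M}(\mu(j)-1)p_j .
\end{equation}
Jobs of unit weight can spread the cost of a duplicate over many parts. The first two reductions therefore force many duplicates \emph{per part}. They use a forest that encodes $b$ number-partitioning problems at $b$ different scales, so that a duplicate helps at one scale only.

The forest is determined by positive integers $m,B,b,s$, integers $K,Q\ge2$, and positive integers $a_{k,t}$ $(1\le k\le n,\ 1\le t\le b)$ such that $\sum_ka_{k,t}=mB$ for each $t$. In particular, $n\le mB$. Put
\[
 \sigma_t=(s+1)K\sum_{h=0}^{t-2}(KQ)^h,\qquad \sigma=\sum_{t=1}^b\sigma_t,\qquad L=mB(\sigma+6sb)+1,
\]
\[
 \lambda_t=L(KQ)^{t-1},\qquad \Lambda=\sum_{t=1}^b\lambda_t,\qquad C=B(\Lambda+\sigma).
\]
Jobs have weight $1$ and tools have weight $s$. For each $k$ and $t$, build a rooted tree $T_{k,t}$ of tools, together with jobs, as follows.
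\begin{itemize}
\item The root has \emph{level} $t$, and levels decrease by one from parent to child. If $t\ge2$, the root has $Ka_{k,t}$ children. Every other tool of level at least $2$ has $KQ$ children. Tools of level $1$ have no children.
\item Every tool has a \emph{link job}, which needs this tool and its parent, if any.
\item Every tool of level $1$ has \emph{leaf jobs}, which need only this tool. There are $a_{k,1}L$ of them if the tool is a root, and $QL$ otherwise.
\end{itemize}
At this point there are $a_{k,t}\lambda_t$ leaf jobs below the root of $T_{k,t}$, and $Q\lambda_\tau$ below any non-root tool of level $\tau$. Finally, delete $s+1$ leaf jobs from each tree. Then $T_{k,t}$ has total weight $a_{k,t}(\lambda_t+\sigma_t)$, so $p(N\cup M)=mC$. Note that $m\le C\le m(sbBKQ)^{O(b)}$. Also, the number of leaf jobs in all trees $T_{k,\tau}$ with $\tau<t$ is at most
\begin{equation}\label{lower}
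 mB(\lambda_1+\cdots+\lambda_{t-1})\le \frac{2mB}{KQ}\,\lambda_t .
\end{equation}

An \emph{extension} of this instance is obtained by letting jobs of $T_{k,t}$ need any number (possibly zero) of further tools from $T_{k,1},\ldots,T_{k,b}$. Call the numbers $a_{k,t}$ \emph{perfect} if $\{1,\ldots,n\}$ can be partitioned into $m$ sets $Z$, each with $\sum_{k\in Z}a_{k,t}=B$ for all $t$. In that case $f^*=C$ in every extension. For a set $X$ of parts, let $a_t(X)$ be the sum of $a_{k,t}$ over all $k$ such that some part in $X$ needs the root of $T_{k,t}$.

\begin{lemma}\label{lem:digit}
In any extension, consider a partition with $f\le C+sb$, a level $t$, and a set $X$ of parts with $|X|B\le Q$. Call a tool \emph{shared} if it is needed both inside and outside $X$. Suppose that
\begin{enumerate}
\item[(i)] no tool of level $t$ is shared;
\item[(ii)] at most $K/2-3$ tools are shared;
\item[(iii)] the parts in $X$ contain at most $\lambda_t/2$ leaf jobs of the trees $T_{k,\tau}$ with $\tau<t$.
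\end{enumerate}
Then $a_t(X)\equiv|X|B\pmod Q$.
\end{lemma}
\begin{proof}
Each load is at most $C+sb$, and all loads sum to at least $mC$. So the sum of the loads in $X$ is within $sbm$ of $|X|C=|X|B\Lambda+|X|B\sigma$. By (\ref{total}), duplicates weigh at most $sbm$ in total. Hence tools and link jobs contribute between $0$ and $mB\sigma+(s+1)bn+sbm$ to this sum. The number $y$ of leaf jobs in $X$ therefore satisfies
\begin{equation}\label{y}
 \bigl|\,y-|X|B\Lambda\,\bigr|\le mB(\sigma+4sb).
\end{equation}
Let $y'$ be the number of leaf jobs, including the deleted ones, below the tools of level $t$ needed in $X$. Then
\begin{equation}\label{yprime}
 y'\equiv a_t(X)\lambda_t\pmod{Q\lambda_t}.
\end{equation}
At most $2sbmB$ jobs were deleted.

Let $t=1$. By (i), a leaf job lies in $X$ exactly when its tool is needed in $X$. So $|y-y'|\le2sbmB$, and (\ref{y}) gives $|y'-|X|B\Lambda|<L=\lambda_1$. Moreover, $|X|B\Lambda\equiv|X|B\lambda_1\pmod{Q\lambda_1}$.

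Let $t\ge2$, and put $g=Q\lambda_{t-1}=\lambda_t/K\ge L$. Every leaf job of a tree $T_{k,\tau}$ with $\tau\ge t$ lies below a unique non-root tool $v$ of level $t-1$, and at most $g$ leaf jobs lie below $v$. By (i), the parent of $v$ is not shared. Suppose that the subtree of $v$ contains no shared tool either. Following the link jobs then shows that each leaf job below $v$ lies in $X$ exactly when the parent of $v$ is needed in $X$. By (ii), this covers all but at most $K/2-3$ tools $v$. Together with (iii),
\[
 |y-y'|\le 2sbmB+(K/2-3)g+\lambda_t/2=2sbmB+\lambda_t-3g .
\]
By (\ref{y}), $|y'-|X|B\Lambda|<L+\lambda_t-3g\le\lambda_t-2g$. Modulo $Q\lambda_t$, the number $|X|B\Lambda$ exceeds $|X|B\lambda_t$ by $|X|B(\lambda_1+\cdots+\lambda_{t-1})\le2g$.

In both cases, by (\ref{yprime}), $(a_t(X)-|X|B)\lambda_t$ is at distance less than $\lambda_t$ from a multiple of $Q\lambda_t$. Being divisible by $\lambda_t$, it equals that multiple.
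\qed
\end{proof}

The numbers for the first reduction come from the following problem. By a theorem of Hazan, Safra and Schwartz \cite{HSS}, for every positive integer $h$ there is a constant $\kappa$ for which it is NP-hard.

\vspace{0.2cm}
\noindent\parbox{12cm}{
GAP SET PACKING Given a family $\mathcal F$ of $\kappa$-element subsets of $U=\{1,\ldots,u\}$ and an integer $r$, distinguish the case in which $\mathcal F$ has $r$ pairwise disjoint members from the case in which it has at most $r/h$ pairwise disjoint members.
}
\vspace{0.2cm}

For positive integers $a_1,\ldots,a_n$ with sum $mB$, let $\rho$ be the largest number of non-empty groups into which they can be divided so that the sum of each group is a multiple of $B$. Thus $\rho=m$ means that they form $m$ groups of sum $B$. Related hardness results for binary numbers appear in \cite{BSS}; here the numbers must be polynomially bounded. The encoding below is of a standard kind.

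\begin{lemma}\label{lem:gap}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\rho=m$ from $\rho<\varepsilon m$, even if all numbers are written in unary.
\end{lemma}
\begin{proof}
Take an instance of GAP SET PACKING with $h=\lceil3/\varepsilon\rceil$. Assume $r\ge h$, since otherwise it can be solved by enumeration. Let
\[
 Z=(u+\kappa|\mathcal F|)u^{h\kappa}+1,\qquad c(v)=\sum_{x=0}^{h\kappa}v^xZ^x,\qquad c(S)=\sum_{v\in S}c(v),
\]
\[
 A=1+c(U)+\sum_{S\in\mathcal F}c(S),\qquad B=(|\mathcal F|+r+1)A,\qquad m=r+1 .
\]
The numbers are $c(v)$ for $v\in U$, $A-c(S)$ for $S\in\mathcal F$, $r$ copies of $B-A$, and a last number that brings the sum to $mB$. All are positive and polynomially bounded.

If $r$ members of $\mathcal F$ are pairwise disjoint, each such member $S$ gives a group of sum $B$, consisting of $B-A$, $A-c(S)$, and $c(v)$ for $v\in S$. The remaining numbers also sum to $B$, so $\rho=m$.

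Now suppose that at most $r/h$ members are pairwise disjoint, and take a division into $\rho$ groups. A group without the last number consists of $\alpha$ copies of $B-A$ and the numbers of some $\mathcal F'\subseteq\mathcal F$ and $U'\subseteq U$. Its sum is
\[
 \alpha B+(|\mathcal F'|-\alpha)A+\Bigl(c(U')-\sum_{S\in\mathcal F'}c(S)\Bigr).
\]
In absolute value, the third term is less than $A$, and the sum of the last two terms is less than $B$. So both terms vanish. In particular $|\mathcal F'|=\alpha$, and $\alpha\ge1$ because the group is non-empty.

Comparing digits in base $Z$ shows that $U'$ and the multiset union of $\mathcal F'$ have the same size $\alpha\kappa$ and the same first $h\kappa$ power sums. If $\alpha\le h$, they coincide by Newton's identities. Different groups have disjoint sets $U'$, so at most $r/h$ groups have $\alpha\le h$. At most $r/h$ groups have $\alpha>h$. Hence $\rho\le2r/h+1\le3r/h<\varepsilon m$.
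\qed
\end{proof}

\begin{theorem}\label{thm:exact}
Fix positive integers $b$ and $s$. For jobs of weight $1$ and tools of weight $s$, it is NP-hard to distinguish $f^*=C$ from $f^*\ge C+sb$, for a given $C$, on each of the following classes:
\begin{enumerate}
\item[(i)] instances of width at most $sb$ with $|M(i)|\le\min\{2,b\}$ whose precedence graph is a forest;
\item[(ii)] instances arising from out-trees with at most $b+1$ nodes on a path.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gap} with $\varepsilon=1/(sb)$, and build the forest with $a_{k,t}=a_k$, $Q=mB+1$ and $K=2bm+6$. This takes polynomial time.

For (i), use the instance itself. Traverse each tree in preorder and, on visiting a tool, list its link job and its leaf jobs. All jobs that need a tool are listed during the traversal of its subtree. So the tools open at any job lie on one path from a root, and the width is at most $sb$. For (ii), use the extension in which each job also needs all ancestors of its tools. It arises from the out-trees in which every tool precedes its children, its link job and its leaf jobs.

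If $\rho=m$, then $f^*=C$. Let $\rho<m/(sb)$, and consider any partition with $f\le C+sb$. Let $E_t$ be the sum of $\mu(j)-1$ over the tools of level $t$. By (\ref{total}), $\sum_tE_t\le bm$.

Fix $t$. Form a graph on the $m$ parts by joining, for each tool $j$ of level $t$, the $\mu(j)$ parts that need it by a path. This graph has at least $m-E_t$ components. Each component $X$ satisfies the conditions of Lemma~\ref{lem:digit}: the first by definition, the second because $K/2-3=bm$, and the third by (\ref{lower}). Since $a_t(X)$ and $|X|B$ lie between $0$ and $Q-1$, they are equal. The components thus divide $a_1,\ldots,a_n$ into non-empty groups whose sums are multiples of $B$. Hence $E_t\ge m-\rho$ for every $t$, and (\ref{total}) gives
\[
 f\ge C+\frac{sb(m-\rho)}{m}>C+sb-1 .
\]
As $f$ is an integer, $f^*\ge C+sb$.
\qed
\end{proof}

In this reduction each level multiplies $C$ by a polynomial in $m$, so $b$ must be constant. In the next one each level multiplies $C$ by a polynomial in $b$ only, and checks one symbol of an error-correcting code. It starts from the following problem, which is NP-hard for some constants $\gamma>0$ and $c_0$ \cite{P}.

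\vspace{0.2cm}
\noindent\parbox{12cm}{
GAP 3-DIMENSIONAL MATCHING Given disjoint sets $V_1,V_2,V_3$ of size $q$ and $m\le c_0q$ triples in $V_1\times V_2\times V_3$, distinguish the case in which $q$ triples are pairwise disjoint from the case in which at most $(1-\gamma)q$ are.
}
\vspace{0.2cm}

The actual and dummy items below follow the reduction to 4-PARTITION in \cite{GJ}. Forcing numbers to be equal through their squares is the convexity argument of Behrend \cite{Be}.

\begin{theorem}\label{thm:log}
There is $\delta_0>0$ such that it is NP-hard to distinguish $f^*=C$ from $f^*>C+\delta_0\log C/\log\log C$, even if all weights are one, $|M(i)|\le2$, and the precedence graph is a forest.
\end{theorem}
\begin{proof}
Take an instance of GAP 3-DIMENSIONAL MATCHING. One may assume that every element $v$ lies in $\deg v\ge1$ triples, so $q\le m$. Fix $0<\delta<1/3$ with $165c_0\delta<\gamma$. Let $b$ be the smallest prime with $b\ge1/\delta$ and $b^{(b+1)/2}\ge3m$. By Bertrand's postulate, $b^b=m^{O(1)}$. Give the $3q$ elements distinct polynomials of degree at most $(b-1)/2$ over the integers modulo $b$. The \emph{symbol} of $v$ at level $t$ is the value of its polynomial at $t$, taken in $\{0,\ldots,b-1\}$. Distinct elements have equal symbols at fewer than $b/2$ levels.

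\emph{The numbers.} Each $v\in V_c$ has $\deg v$ \emph{items} of class $c$. One of them is \emph{actual} and the others are dummy. Create $b$ \emph{copies} of every triple, and $b$ copies and one \emph{selector} of every item. Copies and selectors of an item inherit its class, its symbols, and whether it is actual. These $n=(4b+3)m$ objects are the indices $k$. A set of objects is \emph{balanced at level $t$} if it contains exactly $b$ copies of triples and, for $c=1,2,3$:
\begin{enumerate}
\item[(B1)] it contains exactly $b$ copies of items of class $c$ and one selector of class $c$;
\item[(B2)] $\sum x=2by$ and $\sum x^2=2by^2$, where $y$ is the level-$t$ symbol of this selector, and $x$ runs over the $2b$ level-$t$ symbols of these item copies and of the $c$-th elements of the triple copies;
\item[(B3)] the number of its actual copies of class $c$ is $b$ times the number of its actual selectors of class $1$.
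\end{enumerate}
In a balanced set $\sum(x-y)^2=0$, so the $2b$ symbols in (B2) are equal.

These conditions are 16 linear equations in the indicator vector of the set; in (B2), $y$ and $y^2$ are summed over its selectors of class $c$. Let $u_{k,t,h}$ be the coefficient of object $k$ in equation $h$, and let $r_h\in\{0,1,b\}$ be the constant term, which does not depend on $t$. Then $|u_{k,t,h}|\le2b^3$ and $\sum_ku_{k,t,h}=mr_h$. Put $H=2b^3(4b+5)$ and
\[
 a_{k,t}=H^{17}+\sum_{h=1}^{16}u_{k,t,h}H^{h-1},\qquad B=(4b+3)H^{17}+\sum_{h=1}^{16}r_hH^{h-1}.
\]
Thus $\sum_ka_{k,t}=mB$. Each sum over $h$ is smaller than $H^{17}/(4b+5)$ in absolute value. So all $a_{k,t}$ are positive, and a set $Z$ with $\sum_{k\in Z}a_{k,t}=B$ has exactly $4b+3$ members. For such a set, the two sides of each equation differ by less than $H$, and hence by zero. Therefore $Z$ is balanced at level $t$ if and only if $\sum_{k\in Z}a_{k,t}=B$.

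\emph{The instance.} Build the forest with $s=1$, $Q=2B$ and $K=2b+6$. For $t<b$, let the link job of the root of $T_{k,t}$ also need the root of $T_{k,t+1}$. The precedence graph remains a forest, and $|M(i)|\le2$. Since $B=b^{O(1)}$ and $m\le b^b$, we get $C\le b^{O(b)}=m^{O(1)}$. So the reduction is polynomial, and $\log C/\log\log C=O(b)$.

If $q$ triples are pairwise disjoint, give each of them the actual items of its elements, and distribute the dummy items among the other triples containing their elements. The objects of a triple and of its three items form a set balanced at every level. Hence $f^*=C$.

It remains to show that a partition with $f\le C+\delta b$ yields more than $(1-\gamma)q$ disjoint triples.

\emph{Most parts are balanced at most levels.} Let $z_e$ be the number of tools needed both by part $e$ and by another part. By (\ref{total}), $\sum_ez_e\le2\delta bm$. Call a pair $(e,t)$ \emph{regular} if $z_e<b/2$ and conditions (i) and (iii) of Lemma~\ref{lem:digit} hold for $X=\{e\}$. The first requirement fails for at most $4\delta bm$ pairs, and (i) fails for at most $2\delta bm$ pairs. By (\ref{lower}), (iii) fails for at most $2m/K\le\delta m$ parts at each level. So at most $7\delta bm$ pairs are irregular.

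For a regular pair, Lemma~\ref{lem:digit} gives $a_t(\{e\})=B$ or $a_t(\{e\})\ge3B$. Call the pair \emph{balanced} in the first case: the objects whose level-$t$ roots are needed by $e$ then form a balanced set. At any level, the values $a_t(\{e\})$ of the regular pairs sum to at most $mB$. So pairs of the second kind are at most half as numerous as irregular pairs, and all but at most $11\delta bm$ pairs are balanced.

Choose a level $t_0$ with at most $11\delta m$ pairs that are not balanced. Call a part \emph{good} if it is balanced at $t_0$ and at more than $b/2$ levels in total. At most $11\delta m+22\delta m=33\delta m$ parts are not good.

\emph{The matching.} Say that a part \emph{holds} object $k$ if it needs the root of $T_{k,t_0}$. Good parts hold disjoint sets of $4b+3$ objects. Hence at most $33\delta m(4b+3)\le165\delta mb$ objects are held by no good part. There are $qb$ actual copies of class $1$. By (B3), at least $q-165\delta m>(1-\gamma)q$ good parts therefore hold $b$ actual copies of each class.

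Let $e$ be such a part. Call an object held by $e$ \emph{whole} if all its $b$ roots are needed by $e$ alone. Consecutive roots of an object are needed by a common job. So an object held by $e$ that is not whole has a root counted in $z_e$. As $z_e<b/2$, part $e$ holds a whole copy of some triple $(v_1,v_2,v_3)$, and more than $b/2$ whole actual copies of each class $c$. By (B2), each of the latter has the same symbol as $v_c$ at every level at which $e$ is balanced. There are more than $b/2$ such levels, so each is a copy of the actual item of $v_c$.

Thus $e$ holds more than half of the $b$ actual copies of each of $v_1,v_2,v_3$. The triples obtained from different parts are consequently disjoint.
\qed
\end{proof}

The last reduction follows Feldmann \cite{F} in using graphs from which a few cuts can detach only a small piece.

\begin{theorem}\label{thm:poly}
Fix $0<\varepsilon<1/2$. For unit weights and $|M(i)|\le2$, it is NP-hard to distinguish $f^*=C$ from $f^*>C+C^{1-\varepsilon}$. If the precedence graph is also required to be planar, it is NP-hard to distinguish $f^*=C$ from $f^*>C+C^{1/2-\varepsilon}$.
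\end{theorem}
\begin{proof}
Let $\theta=1$ in the general case and $\theta=2$ in the planar case. There is a constant $c\ge1$ such that, for every square $\nu$, one can construct a loopless multigraph $G$ with $\nu$ vertices, degrees at most $8$, and the following property: any $z$ vertices are avoided by a connected (possibly empty) set of at least $\nu-cz^\theta$ vertices.

For $\theta=2$, take the square grid. If $z<\sqrt\nu$, the union of the rows and columns that avoid the given vertices is connected and misses at most $z^2$ vertices. For $\theta=1$, take the expanders of \cite{GG}, in which every set $Y$ of at most $\nu/2$ vertices is left by $\Omega(|Y|)$ edges. After deleting $z$ vertices, the components of size at most $\nu/2$ have $O(z)$ vertices in total, and there is at most one other component.

It is strongly NP-hard to decide whether positive integers $a_1,\ldots,a_n$ with sum $mB$ form $m$ groups of sum $B$ \cite{GJ}. Given such numbers, let $\nu$ be the smallest square exceeding $(10cm^3B^2)^{1/\varepsilon}$. Let $L$ be the number of vertices plus edges of $G$, so that $\nu\le L\le5\nu$, and let $C=BL$. For each $k$, take a copy of $G$ whose vertices are tools and whose edges are jobs needing their two ends. Add $(a_k-1)L$ jobs needing one tool each, at most $5(a_k-1)$ per tool. The copy has weight $a_kL$, and for $\theta=2$ the precedence graph is planar. If the required groups exist, then $f^*=C$.

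Otherwise, consider a partition with $f=C+\Delta$. By (\ref{total}), at most $m\Delta$ tools have $\mu(j)>1$. In copy $k$, choose a connected set of tools that avoids them and misses at most $c(m\Delta)^\theta$ tools. All jobs needing a tool of this set lie in one part; assign $k$ to that part, or to any part if the set is empty. A tool and the jobs that need it weigh at most $9a_k$. So copy $k$ contributes at least $a_kL-9ca_k(m\Delta)^\theta$ to the load of its part. Some part receives numbers with sum at least $B+1$, whence
\[
 L\le\Delta+9cmB(m\Delta)^\theta\le10cm^3B\Delta^\theta .
\]
If $\Delta\le C^{1/\theta-\varepsilon}$, this gives $L^\varepsilon\le10cm^3B^2$, contrary to the choice of $\nu$.
\qed
\end{proof}

\section{Approximation algorithms}

The algorithm below keeps the two-phase design of \cite{ZLB}, in which an initial partition $R^1,\ldots,R^r$ of $N$ is converted into $m$ parts. In addition, each $R^u$ is now ordered. For $i\in R^u$, the set $O(i)$ refers to this ordering of $R^u$ alone. The conversion is a form of McNaughton's wrap-around rule \cite{McN} with the period
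\[
 D=\left\lceil\frac1m\Bigl(p(N)+\sum_{u=1}^rp(M(R^u))\Bigr)\right\rceil .
\]

\begin{algorithm}[H]
\caption{Ordered Wrap-Around}\label{alg}
\begin{algorithmic}[1]
\STATE $\tau=0$, $N^1=\cdots=N^m=\emptyset$
\FOR{$u=1,\ldots,r$}
 \STATE $S=\emptyset$
 \FOR{each $i\in R^u$, in the given order}
  \STATE $\tau=\tau+p_i+p(M(i)\setminus S)$, $S=S\cup M(i)$
  \STATE add $i$ to $N^{\lceil\tau/D\rceil}$
 \ENDFOR
\ENDFOR
\WHILE{some part is empty}
 \STATE move to it one job from a part with at least two jobs
\ENDWHILE
\RETURN $N^1,\ldots,N^m$
\end{algorithmic}
\end{algorithm}

The next theorem refines Theorem 4 of \cite{ZLB}, which has the whole set $M(R^u)$ in place of its subset $O(i)$.

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} returns a partition into $m$ non-empty parts with
\[
 f\le D-1+\max_{i\in N}\bigl(p_i+p(O(i))\bigr).
\]
\end{theorem}
\begin{proof}
Let $\tau_i$ be the value of $\tau$ when job $i$ is assigned. Since $0<\tau_i\le mD$, each job is assigned to one of the $m$ parts. Before the while loop, every non-empty part consists of consecutive jobs. Let $i\in R^u$ be its first job and $i'$ its last, so that $\tau_{i'}-\tau_i\le D-1$. This difference includes the weights of all jobs of the part other than $i$. It also includes the weight of every tool they need, except possibly tools that are needed by a later job of $R^u$ and were already in $S$ when $i$ was assigned. Those tools belong to $O(i)$, as do the tools of $M(i)$. So the load is at most $D-1+p_i+p(O(i))$.

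The while loop can be carried out because $m<|N|$. It does not increase $f$, since it replaces a part by two of its subsets.
\qed
\end{proof}

\begin{corollary}\label{cor:exact}
Let all jobs have weight one, and fix integers $W,s\ge1$ and $h\ge2$. The following guarantees are achievable and, unless $\mathrm P=\mathrm{NP}$, cannot be replaced by smaller constants:
\begin{enumerate}
\item[(i)] $W$, for instances of width at most $W$;
\item[(ii)] $h-1$, for unit-time out-trees with at most $h$ nodes on a path;
\item[(iii)] $s$, for $|M(i)|=1$ and tools of weight at most $s$.
\end{enumerate}
\end{corollary}
\begin{proof}
With $r=1$, Theorem~\ref{thm:alg} and (\ref{average}) give $f\le f^*+\max_ip(O(i))$. It remains to find the orderings.

For (i), form the \emph{tool graph}: replace each tool $j$ by $p_j$ vertices, and turn the vertices of each $M(i)$ into a clique. The sets $O(i)$ of an optimal ordering give a path decomposition of this graph with bags of size at most $W$. Some such decomposition can thus be found in polynomial time \cite{Bo}. Every clique lies in a bag, so choose a bag for each $M(i)$ and order the jobs by their bags. All vertices of a tool open at $i$ then lie in the bag of $i$, and $p(O(i))\le W$.

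For (ii), order the sinks by depth-first search; if $m\ge|N|$, one sink per machine is optimal. For (iii), list the jobs of each tool consecutively. In both cases $O(i)=M(i)$.

The lower bounds follow from Theorem~\ref{thm:exact}, with $(b,s)$ equal to $(W,1)$, $(h-1,1)$ and $(1,s)$, respectively.
\qed
\end{proof}

The upper bound in (iii) also follows from Theorem 4 of \cite{ZLB}. So in that case the guarantee of their algorithm is best possible for every $s$, and not only for $s=1$. For instances of unbounded width, the initial partition matters as well.

\begin{theorem}\label{thm:classes}
Fix $d\ge2$, $\varepsilon>0$ and a minor-closed class $\mathcal G$. Consider the instances with unit weights, $|M(i)|\le d$, and precedence graph in $\mathcal G$. The negative statements below assume $\mathrm P\neq\mathrm{NP}$.
\begin{enumerate}
\item[(i)] If $\mathcal G$ omits a forest, a constant guarantee is achievable.
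\item[(ii)] If $\mathcal G$ contains all forests but omits a planar graph, $O(\log f^*)$ is achievable and $o(\log f^*/\log\log f^*)$ is not.
\item[(iii)] If $\mathcal G$ contains all planar graphs but omits some graph, $O(\sqrt{f^*})$ is achievable and $O((f^*)^{1/2-\varepsilon})$ is not.
\item[(iv)] If $\mathcal G$ contains all graphs, $O(f^*)$ is achievable and $O((f^*)^{1-\varepsilon})$ is not.
\end{enumerate}
\end{theorem}
\begin{proof}
The negative statements follow from Theorem~\ref{thm:log} and from Theorem~\ref{thm:poly} with a smaller $\varepsilon$. The instances constructed there have $mC\le C^2$ elements, so those with small $C$ can be solved by enumeration.

In case (i), the graphs of $\mathcal G$ have pathwidth at most some $w$ \cite{RS1}. Replacing each job $i$ by $M(i)$ in the bags gives a path decomposition of the tool graph with bags of size at most $d(w+1)$. The algorithm of Corollary~\ref{cor:exact}(i) therefore applies. In case (iv), any $m$ parts whose sizes differ by at most one have $f\le(d+1)\lceil|N|/m\rceil\le(d+1)f^*$.

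Let $\beta=0$ in case (ii) and $\beta=1/2$ in case (iii). Given a graph in $\mathcal G$ with $\nu$ vertices and a set $R$ of its vertices, one can find in polynomial time a separator of size $O(\nu^\beta)$ such that the other vertices form two non-adjacent sides, each containing at most $2|R|/3$ vertices of $R$. In case (ii) this holds because the treewidth is bounded \cite{RS5,Bo}, and in case (iii) it is the theorem of \cite{AST}.

For a set $R$ of at least two jobs, apply this to the subgraph induced by $R\cup M(R)$, which has at most $(d+1)|R|$ vertices. Since $2\lfloor2|R|/3\rfloor\ge|R|$, the jobs of the separator can be distributed between the sides so that $R$ splits into sets $R'$ and $R''$ of size at most $2|R|/3$. A tool needed by both sets lies in the separator or is needed by a job in it. Hence
\begin{equation}\label{split}
 |M(R')\cap M(R'')|=O(|R|^\beta).
\end{equation}

Starting from $N$, split recursively down to single jobs, and order the jobs from left to right in the recursion tree. Let $F=\lceil|N\cup M|/m\rceil$, so that $2\le F\le f^*$. As in Frederickson's divisions of planar graphs \cite{Fr}, take as $R^1,\ldots,R^r$ the maximal sets of the recursion that have size at most $F$. The sizes of the sets containing a given job decrease geometrically. By (\ref{split}), with $R$ ranging over the sets of the recursion,
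\[
 \sum_{u=1}^r|M(R^u)|-|M|=O\Bigl(\sum_{i\in N}\ \sum_{R\ni i,\ |R|>F}|R|^{\beta-1}\Bigr)=O(|N|F^{\beta-1})=O(mF^\beta).
\]
Thus $D\le F+O(F^\beta)$.

Finally, let $i\in R^u$. A tool of $O(i)\setminus M(i)$ is needed by two jobs of $R^u$ on opposite sides of $i$. The smallest set $R$ of the recursion containing both satisfies $i\in R\subseteq R^u$, and the tool lies in $M(R')\cap M(R'')$. So $|O(i)|\le d+O(\sum_{i\in R\subseteq R^u}|R|^\beta)$, where the sum is over $R$. This is $O(\log F)$ for $\beta=0$ and $O(\sqrt F)$ for $\beta=1/2$. Theorem~\ref{thm:alg} now gives the stated guarantees.
\qed
\end{proof}

The bound on $|M(i)|$ cannot be dropped. A job with $a-1$ private tools acts as an indivisible job of weight $a$ \cite{ZLB}. Scaling the numbers of 3-PARTITION by a large polynomial therefore excludes the guarantee $O((f^*)^{1-\varepsilon})$ even on forests of stars, unless $\mathrm P=\mathrm{NP}$.

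\section{Conclusions}

Assuming $\mathrm P\neq\mathrm{NP}$, the guarantee $1$ of \cite{ZLB} is the first case of a general rule: for jobs of unit weight and a fixed bound on the width, the best additive guarantee equals that bound. For unit weights and at most $d$ tools per job, with $d\ge2$ fixed, a minor-closed class of precedence graphs admits a constant guarantee exactly when it omits a forest, and the other classes fall into three groups. The bounds for these groups are not fully tight. A factor $\log\log f^*$ remains for forests, and for planar graphs it is not settled here whether $o(\sqrt{f^*})$ is achievable. Another question concerns jobs of arbitrary weight, for which Theorem~\ref{thm:alg} gives the error $W+\max_{i\in N}p_i-1$. It would be interesting to know whether this can be reduced to $W+\varepsilon\max_{i\in N}p_i$, as it can in the absence of tools \cite{BRVW}.

\begin{thebibliography}{99}

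\bibitem{AST} Alon, N., Seymour, P., Thomas, R.: A separator theorem for graphs with an excluded minor and its applications. In: STOC 1990, pp. 293--299 (1990)

\bibitem{Be} Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA \textbf{32}, 331--332 (1946)

\bibitem{BSS} Bismuth, S., Segal-Halevi, E., Shapira, D.: Asymmetric number partitioning with splitting and interval targets. arXiv:2204.11753 (2022)

\bibitem{Bo} Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. \textbf{25}, 1305--1317 (1996)

\bibitem{BRVW} Buchem, M., Rohwedder, L., Vredeveld, T., Wiese, A.: Additive approximation schemes for load balancing problems. arXiv:2007.09333 (2020)

\bibitem{F} Feldmann, A.E.: Fast balanced partitioning is hard even on grids and trees. Theor. Comput. Sci. \textbf{485}, 61--68 (2013)

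\bibitem{FF} Feldmann, A.E., Foschini, L.: Balanced partitions of trees and applications. Algorithmica \textbf{71}, 354--376 (2015)

\bibitem{Fr} Frederickson, G.N.: Fast algorithms for shortest paths in planar graphs, with applications. SIAM J. Comput. \textbf{16}, 1004--1022 (1987)

\bibitem{GG} Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. Syst. Sci. \textbf{22}, 407--420 (1981)

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)

\bibitem{HSS} Hazan, E., Safra, S., Schwartz, O.: On the complexity of approximating $k$-set packing. Comput. Complex. \textbf{15}, 20--39 (2006)

\bibitem{JKMR} Jansen, K., Klein, K.-M., Maack, M., Rau, M.: Empowering the configuration-IP: new PTAS results for scheduling with setup times. arXiv:1801.06460 (2018)

\bibitem{LY} Linhares, A., Yanasse, H.H.: Connections between cutting-pattern sequencing, VLSI design, and flexible machines. Comput. Oper. Res. \textbf{29}, 1759--1772 (2002)

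\bibitem{McN} McNaughton, R.: Scheduling with deadlines and loss functions. Manage. Sci. \textbf{6}, 1--12 (1959)

\bibitem{P} Petrank, E.: The hardness of approximation: gap location. Comput. Complex. \textbf{4}, 133--157 (1994)

\bibitem{RS1} Robertson, N., Seymour, P.D.: Graph minors. I. Excluding a forest. J. Comb. Theory B \textbf{35}, 39--61 (1983)

\bibitem{RS5} Robertson, N., Seymour, P.D.: Graph minors. V. Excluding a planar graph. J. Comb. Theory B \textbf{41}, 92--114 (1986)

\bibitem{SSS} Sindelar, M., Sitaraman, R.K., Shenoy, P.: Sharing-aware algorithms for virtual machine colocation. In: SPAA 2011, pp. 367--378 (2011)

\bibitem{ZLB} Zinder, Y., Lin, B.M.T., Berli\'nska, J.: Minimum-weight partitioning of a set with associated subsets. arXiv:2212.05823 (2022)

\end{thebibliography}
\end{document}
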